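# A Short Proof for k-Connected Spanning Subgraphs of Low Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of minimizing the maximum degree of a $k$-vertex-connected or $k$-edge-connected spanning subgraph of a simple $n$-vertex graph. For fixed $k$, Feder, Motwani, and Zhu obtained a polynomial time $O(k\log n)$-approximation, even with non-uniform degree bounds and edges that weigh differently at their two ends. We give a short, self-contained proof of this theorem in full, with the explicit factor $2k\log_2 n+1$. The algorithm is a single deterministic greedy loop, and the analysis consists of showing that one product never increases. No linear programming, randomization, or structure theory of cuts is used. A variant of the argument achieves deterministically the factor that they obtained by randomized rounding for a related hypergraph covering problem.

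## 1 Introduction

A communication network should survive a few failures without placing too many links at any one node. When no failures need to be tolerated, this is the MINIMUM DEGREE SPANNING TREE problem, which is NP-hard, and which Fürer and Raghavachari [10] approximated to within an additive one. Ravi, Raghavachari, and Klein [15] treated 2-edge-connectivity by local search. Feder, Motwani, and Zhu [7, Theorems 3 and 7] then gave an $O(k\log n)$-approximation for both vertex and edge connectivity, in polynomial time for every fixed $k$, allowing weights and non-uniform degree bounds.

Their proof uses two algorithms. When each edge has the same weight at both ends, a greedy algorithm runs in phases on a changing hypergraph of cuts, and is analyzed by a charging argument. General weights are handled by linear programming, repeated randomized rounding with alterations, and derandomization through limited independence.

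Later work obtained better bounds by iterative rounding. For unit weights and degree bounds $b(v)$, Lau, Naor, Salavatipour, and Singh [12] achieved degrees $2b(v)+3$ for edge connectivity. For vertex connectivity, Nutov [13] achieved $O(2^k)b(v)$, and Fukunaga, Nutov, and Ravi [9] achieved $2b(v)+O(k^{3/2})$; see also Ene and Vakilian [6]. Fukunaga and Nagamochi [8] treated weighted degrees for edge connectivity. These proofs analyze extreme points of linear programs by uncrossing and counting. If a randomized algorithm suffices, a standard shorter route to $O(k\log n)$ is to solve the cut relaxation and sample edges with inflated probabilities. That route still needs a linear programming algorithm, a sampling theorem for cuts such as Karger's [11], and a tail bound for the degrees. Belgi and Nutov [3] have recently proved sharper sampling theorems for vertex connectivity.

In this paper, we prove the theorem of Feder, Motwani, and Zhu, with general weights and a deterministic algorithm, using none of these tools. Let $f$ count the surplus components of the current subgraph, summed over all ways of deleting fewer than $k$ vertices (edges). Let $W$ be a sum of vertex penalties, equal to $\sum_v 2^{\deg(v)}$ for unit weights. We repeatedly add the edge that raises $W$ least per unit decrease of $f$. If the optimum degree is $d$, then $Wf^d$ never increases, and the theorem follows by taking logarithms. The only fact about graphs that we need is that connecting $q$ components takes at least $q-1$ edges. As in [7], the running time has a factor $n^{O(k)}$, and we do not match the stronger bounds given by iterative rounding.

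The ingredients are known. The view of $k$-connectivity as the simultaneous connectivity of many subgraphs is from [7]. Greedily reducing a total component count is a case of Wolsey's submodular cover algorithm [16]. It was used for overlay networks by Chockler, Melamed, Tock, and Vitenberg [4], and by Onus and Richa [14] for unweighted maximum degree. Exponential penalties are familiar from load balancing [1], and have been applied to online degree-bounded network design [5].

The closest argument is that of Azar and Gamzu [2], who maximize a submodular function under packing constraints. Our selection rule and one-step estimate are essentially theirs, but where they stop in order to respect the capacities, we use a constant base and continue until everything is covered. The logarithm of our invariant also resembles Young's potential for fractional mixed packing and covering [17]. Our contribution is to observe that this method, applied directly to component counts, proves the whole theorem in one step.

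Section 2 contains the complete proof of the main theorem. Section 3 gives two supplements, one removing a normalization of the weights and one treating the hypergraph problem of [7]. No result cited above is used in any proof.

## 2 A Deterministic Algorithm for Fixed Connectivity

Graphs are simple and have $n\ge 2$ vertices, input numbers are rational, and logarithms are to base 2.

We begin with the MINIMUM DEGREE SPANNING SUBGRAPH (MDSS) problem of [7]. We are given a graph $G=(V,E)$ and connected subgraphs $G_1,\dots,G_r$. Each vertex $v$ has a bound $\alpha_v>0$, and each edge $e$ has a weight $0\le a_{ev}\le\alpha_v$ at each end $v$. We put $a_{ev}=0$ if $v$ is not an end of $e$. For $H\subseteq E$, write

$$\deg_H(v)=\sum_{e\in H}a_{ev},\qquad H_i=\bigl(V(G_i),\,H\cap E(G_i)\bigr).$$

The problem is to choose $H$ as follows.

$$
\begin{array}{lll}
\text{Minimize:} & d\ge 1 & \\
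\text{Subject to:} & \deg_H(v)\le d\,\alpha_v & \text{for all } v\in V,\\
& H_i \text{ is connected} & \text{for } i=1,\dots,r.
\end{array}
$$

When all weights and bounds are 1, this asks for the least maximum degree in the usual sense.

**Theorem 1** *Given an MDSS instance with (unknown) optimum $d$, a deterministic polynomial time algorithm finds a set $H$ such that every $H_i$ is connected and every vertex $v$ satisfies*

$$\deg_H(v)\le \bigl(d\log(nr)+\log n+1\bigr)\,\alpha_v .$$

**Proof.** After dividing each $a_{ev}$ by $\alpha_v$, we may assume that $\alpha_v=1$ and $0\le a_{ev}\le 1$. For the current edge set $H$, let $q_i$ be the number of components of $H_i$, and define

$$f=\sum_{i=1}^r (q_i-1),\qquad w_v=\prod_{e\in H}(1+a_{ev}),\qquad W=\sum_{v\in V}w_v .$$

Adding an edge $e\notin H$ raises $W$ by $c_e=\sum_v a_{ev}w_v\ge 0$. It lowers $f$ by $g_e$, the number of indices $i$ for which $e$ lies in $G_i$ and joins two different components of $H_i$. The algorithm is the following.

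> Start with $H=\emptyset$. While $f>0$, add to $H$ an edge that minimizes $c_e/g_e$ among the edges $e\notin H$ with $g_e>0$.

Let $K$ be an optimal solution. At every stage,

$$\sum_{e\in K\setminus H} g_e\ \ge\ f \qquad\text{and}\qquad \sum_{e\in K\setminus H} c_e\ \le\ \sum_{v}w_v\deg_K(v)\ \le\ dW. \tag{1}$$

The first inequality holds because each $K_i$ is connected, so at least $q_i-1$ of its edges join different components of $H_i$, and none of these edges is in $H$.

By (1), as long as $f>0$ some edge has $g_e>0$ and $c_e/g_e\le dW/f$. The edge $e$ that we choose therefore satisfies this inequality too. Put $x=g_e/f$, so that $0<x\le 1$. Adding $e$ multiplies $f$ by $1-x$, and multiplies $W$ by $1+c_e/W\le 1+dx$. Since

$$(1+dx)(1-x)^d\le \exp(dx)\exp(-dx)=1,$$

**the product $Wf^d$ never increases.**

Initially $W=n$ and $f\le nr$. If no edge is added there is nothing to prove. Otherwise, just before the last edge is added we have $f\ge1$. As $2^a\le 1+a$ for $0\le a\le 1$, every vertex $v$ then satisfies

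$$2^{\deg_H(v)}\ \le\ w_v\ \le\ Wf^d\ \le\ n(nr)^d .$$

We take logarithms and add at most 1 for the last edge to obtain the stated bound. At termination $f=0$, so every $H_i$ is connected.

There are at most $|E|$ iterations, and each computes the components of $r$ graphs. Each $w_v$ is a product of fewer than $n$ nontrivial factors $1+a_{ev}$, so the arithmetic can be done exactly in polynomial time. ∎

Recall that a graph on more than $k$ vertices is $k$-vertex-connected ($k$-edge-connected) if it stays connected whenever fewer than $k$ vertices (edges) are deleted. This definition is already an instance of the MDSS problem, which gives the main theorem.

**Theorem 2** *Fix $k\ge1$. Let $G$ be a $k$-vertex-connected ($k$-edge-connected) graph with bounds $\alpha_v>0$ and weights $0\le a_{ev}\le\alpha_v$. Let $d\ge1$ be least such that some $k$-vertex-connected ($k$-edge-connected) spanning subgraph has degree at most $d\alpha_v$ at every $v$. A deterministic polynomial time algorithm finds a $k$-vertex-connected ($k$-edge-connected) spanning subgraph $(V,H)$ with*

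$$\deg_H(v)\le(2dk\log n+1)\,\alpha_v\qquad\text{for all } v\in V.$$

**Proof.** Let the $G_i$ be the graphs $G-S$, where $S$ ranges over all sets of fewer than $k$ vertices (edges). Then $(V,H)$ has the required connectivity exactly when every $H_i$ is connected. If $N$ is the number of vertices (edges) of $G$, then $r\le (N+1)^{k-1}\le n^{2k-2}$. Theorem 1 thus applies in polynomial time, and

$$d\log(nr)+\log n+1\ \le\ (2k-1)d\log n+\log n+1\ \le\ 2dk\log n+1 .\qquad ∎$$

Theorem 3 of [7] is the case where each edge has equal weights at its two ends, which includes ordinary degrees. Theorem 7 of [7] is the case $d=1$.

## 3 General Weights and Hypergraphs

The conventions $a_{ev}\le\alpha_v$ and $d\ge1$ come from [7]. They can be dropped at no cost in the approximation factor.

**Theorem 3** *Fix $k\ge 1$. Let $G$ be $k$-vertex-connected ($k$-edge-connected), with arbitrary weights $a_{ev}\ge0$ and bounds $\alpha_v>0$. The minimum of $\max_v\deg_H(v)/\alpha_v$ over its $k$-vertex-connected ($k$-edge-connected) spanning subgraphs can be approximated within a factor $2k\log n+1$ in deterministic polynomial time.*

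**Proof.** Let $K$ be an optimal solution, of value $d$. Let $\lambda$ be the largest ratio $a_{ev}/\alpha_v$ with $e\in K$, so that $\lambda\le d$. Delete all edges having a ratio larger than $\lambda$ at either end, and note that $K$ survives. If $\lambda=0$, the remaining graph is optimal. Otherwise apply Theorem 2 with bounds $\lambda\alpha_v$, for which the optimum is at most $d/\lambda$. The resulting degrees are at most

$$\bigl(2(d/\lambda)k\log n+1\bigr)\lambda\alpha_v\le(2k\log n+1)\,d\alpha_v .$$

There are at most $2|E|$ candidates for $\lambda$. We try each one that leaves a graph of the required connectivity, and keep the best solution. ∎

We did not need the MINIMUM DEGREE HYPERGRAPH (MDH) problem, on which the proof in [7] is built, but the same argument applies to it. Here $E$ is a set of hyperedges, each containing at most $s$ vertices. The weights satisfy $0\le a_{ev}\le\alpha_v$, with $a_{ev}=0$ for $v\notin e$. We again minimize $d\ge1$ subject to $\deg_H(v)\le d\alpha_v$, but connectivity is replaced by covering constraints

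$$\sum_{e\in H}b_{ej}\ge\beta_j ,$$

where $\beta_j\ge1$ and each $b_{ej}$ is either 0 or at least 1. Let $m=\sum_j\beta_j$. To obtain a bound independent of the number of vertices, we arrange that untouched vertices contribute nothing to $W$.

**Theorem 4** *Given a feasible MDH instance with optimum $d$ and an integer $t\ge1$, a deterministic polynomial time algorithm finds a set $H$ that meets all covering constraints and satisfies*

$$\deg_H(v)\le\left(2+\frac{(2td+1)\log(2m)+\log s}{\log(1+t)}\right)\alpha_v\qquad\text{for all } v.$$

**Proof.** Assume again that $\alpha_v=1$. Let $\rho_j=\beta_j-\sum_{e\in H}b_{ej}$ be the residual demand, and define

$$f=\sum_{j:\,\rho_j>0}(\rho_j+1),\qquad w_v=\prod_{e\in H}(1+ta_{ev}),\qquad W=tsf+\sum_v(w_v-1).$$

For $e\notin H$, let $g_e$ be the decrease in $f$ caused by adding $e$, and let $c_e=t\sum_v a_{ev}(w_v-1)\ge0$. We run the loop of Theorem 1 with these quantities.

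If $g_e>0$, then $g_e\ge1$, because $e$ either completes a demand or reduces one by at least 1. Adding such an $e$ lowers $tsf$ by at least $ts$, and raises $\sum_v(w_v-1)$ by $t\sum_v a_{ev}w_v\le c_e+ts$. Hence it raises $W$ by at most $c_e$.

For an optimal solution $K$, the counterpart of (1) is

$$\sum_{e\in K\setminus H}g_e\ge f/2\qquad\text{and}\qquad\sum_{e\in K\setminus H}c_e\le td\sum_v(w_v-1)\le tdW .$$

To check the first inequality, fix $j$ with $\rho_j>0$, and note that $\sum_{e\in K\setminus H}b_{ej}\ge\rho_j$. If one of these $b_{ej}$ is at least $\rho_j$, that hyperedge alone removes the term $\rho_j+1$ from $f$. Otherwise $\rho_j>1$, since some $b_{ej}$ is at least 1. In that case the individual decreases in this term sum to at least $\rho_j\ge(\rho_j+1)/2$.

The chosen hyperedge therefore has $c_e/g_e\le 2tdW/f$, and the calculation in Theorem 1 shows that $Wf^{2td}$ never increases. Initially $f\le2m$ and $W\le 2tsm$. Just before the last step $f\ge1$, and hence $W\ge w_v$. As $(1+t)^a\le1+ta$ for $0\le a\le1$, we then have

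$$(1+t)^{\deg_H(v)}\ \le\ w_v\ \le\ Wf^{2td}\ \le\ ts\,(2m)^{2td+1}.$$

We take logarithms, use $\log t\le\log(1+t)$, and add at most 1 for the last hyperedge. There are at most $|E|$ iterations, and all numbers computed have polynomial length. ∎

For $m\ge2$, the choice $t=1$ gives an approximation factor $O(\log m+\log s)$. If also $s\ge4$, the choice $t=\lceil\log s\rceil$ gives $O((\log s/\log\log s)\log m)$. Theorem 5 of [7] reaches the latter factor with a randomized algorithm, and its deterministic version gives $O(s^{\varepsilon}\log m)$ for each fixed $\varepsilon>0$.

## References

[1] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM* 44 (1997), 486–504.

[2] Y. Azar and I. Gamzu. Efficient submodular function maximization under linear packing constraints. *Proc. ICALP*, 2012. arXiv:1007.3604.

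[3] A. Belgi and Z. Nutov. Preserving node connectivity: edge sampling, orientations and a question of Lovász. arXiv:2612.34646, 2026.

[4] G. Chockler, R. Melamed, Y. Tock, and R. Vitenberg. Constructing scalable overlays for pub-sub with many topics. *Proc. PODC*, 2007.

[5] S. Dehghani, S. Ehsani, M. Hajiaghayi, V. Liaghat, H. Räcke, and S. Seddighin. Online weighted degree-bounded Steiner networks via novel online mixed packing/covering. arXiv:1704.05811, 2017.

[6] A. Ene and A. Vakilian. Improved approximation algorithms for degree-bounded network design problems with node connectivity requirements. *Proc. STOC*, 2014, 754–763.

[7] T. Feder, R. Motwani, and A. Zhu. $k$-connected spanning subgraphs of low degree. *Electronic Colloquium on Computational Complexity*, Report TR06-041, 2006.

[8] T. Fukunaga and H. Nagamochi. Network design with weighted degree constraints. *Discrete Optimization* 7 (2010), 246–255.

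[9] T. Fukunaga, Z. Nutov, and R. Ravi. Iterative rounding approximation algorithms for degree-bounded node-connectivity network design. *SIAM Journal on Computing* 44 (2015). arXiv:1203.3578.

[10] M. Fürer and B. Raghavachari. Approximating the minimum-degree Steiner tree to within one of optimal. *Journal of Algorithms* 17 (1994), 409–423.

[11] D. R. Karger. Random sampling in cut, flow, and network design problems. *Mathematics of Operations Research* 24 (1999), 383–413.

[12] L. C. Lau, J. Naor, M. R. Salavatipour, and M. Singh. Survivable network design with degree or order constraints. *SIAM Journal on Computing* 39 (2009), 1062–1087.

[13] Z. Nutov. Degree constrained node-connectivity problems. *Algorithmica* 70 (2014), 340–364.

[14] M. Onus and A. W. Richa. Minimum maximum-degree publish-subscribe overlay network design. *IEEE/ACM Transactions on Networking* 19 (2011), 1331–1343.

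[15] R. Ravi, B. Raghavachari, and P. Klein. Approximation through local optimality: designing networks with small degree. *Proc. FSTTCS*, 1992.

[16] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* 2 (1982), 385–393.

[17] N. E. Young. Sequential and parallel algorithms for mixed packing and covering. *Proc. FOCS*, 2001. arXiv:cs/0205039.
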